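\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,bm,enumitem,fullpage,mathtools}
\usepackage[mathscr]{eucal}
\usepackage{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mat}[1]{\bm{\mathrm{#1}}}
\newcommand{\ten}[1]{\bm{\mathscr{#1}}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\bigO}{\mathcal{O}}
\DeclareMathOperator*{\bighd}{\mbox{\Large$\ast$}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Collisions and coherence reduction in CP-AltLS]{Collisions and coherence reduction in alternating least squares for orthogonally decomposable tensors}
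\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The alternating least squares method (CP-AltLS) converges rapidly to an orthogonal CP decomposition when started nearby. We study what it does from a random start, and what changes when each computed factor matrix $\mat U\mat\Sigma\mat V^\top$ is replaced by $\mat U\mat\Sigma^\omega\mat V^\top$, as proposed by Hu, Iwen, Needell, and Wang.

For orthogonally decomposable tensors of fixed rank $R$, dimension, and weights, and of order $N\to\infty$, we prove a coupon-collector law. The computed components settle on independent, uniformly random true components, so all of them are found with limiting probability $R!/R^R$, even if the weights are equal. With the exact pseudoinverse, this holds for the parallel variant of the algorithm after any fixed number of iterations, in all but boundedly many modes. With a truncated pseudoinverse, it holds permanently and also for the standard serial algorithm. In the same regime, one parallel iteration with small $\omega$ brings the probability of convergence arbitrarily close to one.

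At every fixed order $N\ge4$, and for every such tensor of rank at least two, exact CP-AltLS loses a component permanently on an open set of initializations. Finally, for symmetric rank-two tensors with symmetric initialization and weight ratio $\kappa\to\infty$, we find the sharp threshold in $\omega$ for the parallel variant. Below it, the factors are recovered in $\bigO(\log\log\kappa)$ iterations; above it, they are never recovered. The threshold is $2/(N-3)$ for $N\ge6$.
\end{abstract}

\maketitle

\section{Introduction}

A \emph{CP decomposition} writes a tensor as a weighted sum of rank-one \emph{components}, each an outer product of one \emph{factor} per mode. In data analysis the components are the objects of interest, so an algorithm that omits one of them has failed in an essential way. The most common algorithm is \emph{alternating least squares} (CP-AltLS), which repeatedly refits the factors of one mode with the others held fixed, and it is often started at random \cite{KB}.

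The most favourable inputs are the \emph{orthogonally decomposable} tensors. Hu, Iwen, Needell, and Wang \cite{HINW} proved that on such a tensor of order $N$, CP-AltLS converges with order $N-1$ from an explicit neighbourhood of the true factors. Their paper also takes two steps beyond the local theory. It bounds the number of random restarts needed for tensors of size $2\times\dots\times2$. It also proposes \emph{SVD coherence reduction}, which raises the singular values of each computed factor matrix to a power $\omega\in[0,1]$, and reports experiments in which this helps. Two questions follow. How likely is a random start to succeed? What does the exponent $\omega$ do?

We answer both questions in asymptotic regimes described below. The answers turn on \emph{collisions}, in which several computed components approach the same true component. One might expect the least squares solve to push such components apart, since it accounts for their overlap. We show that from order four onwards it can hold them together.

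\subsection{Prior work}

Uschmajew \cite{U} proved local linear convergence of CP-AltLS at nondegenerate local minima, and Wang and Chu \cite{WC} proved global convergence for rank-one approximation. Arvanitakis, Srinivas, and Vijayaraghavan \cite{ASV} obtained convergence from a random start for third-order tensors by computing many more components than the rank. None of these results describes a random start at the exact rank $R\ge2$. Local theory does not apply at a collision either, because the least squares problems are singular there.

The idea that CP-AltLS fails because several estimates pursue one heavy component appears in the work of Sharan and Valiant \cite{SV}, who supported it experimentally and proved guarantees for a variant with QR orthogonalization. Independent runs of the tensor power method produce duplicates for the obvious reason that they do not interact \cite{AGJ,SV}; our task is to show that duplicates survive the interaction in CP-AltLS. Critical points obtained by duplicating a unit are familiar for neural networks \cite{FA}, and degenerate critical points of tensor decomposition are studied in \cite{AV}. Mohlenkamp and coauthors \cite{M,MYB} analyzed the slow transients known as \emph{swamps}.

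When $\omega=0$, coherence reduction is a polar decomposition, and closely related iterations are analyzed in \cite{CS,HY}. For the symmetric fourth-order tensor with equal weights, it is the iteration of Zhai et al.\ \cite{Z}, whose objective has no spurious local maxima by a theorem of Jin \cite{J}. We know of no earlier analysis for $0<\omega<1$.

\subsection{Contributions}

Our first two results concern arbitrary fixed rank and weights as the order grows. Theorem~\ref{T:coupon} shows that randomly initialized CP-AltLS behaves like a coupon collector and succeeds with limiting probability $R!/R^R$. For the exact pseudoinverse we prove this for the parallel variant and any fixed number of iterations. For a truncated pseudoinverse we prove it for both variants and all time. Theorem~\ref{T:global} shows that a single coherence-reduced parallel iteration with small $\omega$ removes the obstruction.

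The other two results concern fixed order and the exact pseudoinverse. Theorem~\ref{T:trap} exhibits permanent collisions for every orthogonally decomposable tensor with $N\ge4$ and $R\ge2$. For rank two and a large weight ratio $\kappa$, it shows that they are the typical outcome of the serial algorithm, and that for $N=3$ they are replaced by a swamp of length at least $c\kappa^2$. Theorem~\ref{T:threshold} determines the critical value of $\omega$ for the parallel variant on symmetric rank-two tensors, with symmetric initialization and large $\kappa$.

\subsection{Organization}

Section~\ref{S:notation} fixes notation and defines the algorithms. Section~\ref{S:main} states the four theorems and then proves them in turn. Section~\ref{S:conclusion} lists what remains open. The technical lemmas are proved in Appendix~\ref{appendix}.

\section{Notation and preliminaries}\label{S:notation}

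Vectors and matrices are bold, $\mat a_r$ is the $r$th column of $\mat A$, and $\mat e_i$ is a standard basis vector. The symbols $\circ$ and $\ast$ denote the outer and Hadamard products. We write $[R]=\{1,\dots,R\}$ and $M=N-1$, and $a\asymp b$ means that $a/b$ lies between two positive constants.

\subsection{The tensors}

Throughout, $N\ge3$, $R\ge2$, and
\[
\ten X=\sum_{r=1}^R\lambda_r\,\mat a_r^{(1)}\circ\dots\circ\mat a_r^{(N)},
\]
where the weights $\lambda_r$ are nonzero and each $\mat A^{(n)}\in\R^{I_n\times R}$ has orthonormal columns. We put $\mat\Lambda=\diag(\lambda_1,\dots,\lambda_R)$ and $\kappa=\max_r\abs{\lambda_r}/\min_r\abs{\lambda_r}$. The algorithms commute with orthogonal changes of basis in each mode, so in all proofs we take $\mat a_r^{(n)}=\mat e_r$.

\subsection{The algorithms}

\begin{definition}[Update of one mode]
Let $\mat A_m\in\R^{I_m\times R}$ for $m\ne n$ be approximate factor matrices with unit columns, and set
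\[
\mat P=\bighd_{m\ne n}(\mat A^{(m)})^\top\mat A_m,\qquad
\mat H=\bighd_{m\ne n}\mat A_m^\top\mat A_m,\qquad
\hat{\mat A}=\mat\Lambda\mat P\mat H^+ .
\]
The least squares solution for mode $n$ is $\mat A^{(n)}\hat{\mat A}$, which we identify with the $R\times R$ matrix $\hat{\mat A}$. Given an SVD $\hat{\mat A}=\mat U\mat\Sigma\mat V^\top$, the \emph{update with exponent $\omega$} returns $\mat U\mat\Sigma^\omega\mat V^\top$ with its columns normalized.
\end{definition}

Ordinary CP-AltLS is the case $\omega=1$. An \emph{iteration} updates every mode once. The standard \emph{serial} algorithm updates modes $1,\dots,N$ in order and always uses the newest matrices. The \emph{parallel} variant, which is the one analyzed first in \cite{HINW}, uses only the matrices of the preceding iteration. The pseudoinverse is exact unless we say that it is \emph{truncated at} $\theta\in(0,1)$. In that case $\mat H^+$ is replaced by $\mat H_\theta^+$, for which eigenvalues of $\mat H$ that are at most $\theta$ are treated as zero. This models the tolerance of a numerical pseudoinverse.

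Let $\mat A^{(n,k)}$ be the matrix for mode $n$ after $k$ iterations. We measure the error by
\[
\epsilon_k=\min_{\pi}\ \max_{n,r}\ \abs{\sin\angle(\mat a_r^{(n,k)},\mat a_{\pi(r)}^{(n)})},
\]
where $\pi$ ranges over permutations of $[R]$.

\begin{definition}[Closeness to an assignment]
Let $f\colon[R]\to[R]$ be any map. An approximate factor matrix $\mat A$ for mode $n$ is \emph{$\delta$-close to $f$} if $\abs{\sin\angle(\mat a_r,\mat a^{(n)}_{f(r)})}\le\delta$ for all $r$. The nonempty sets $f^{-1}(i)$ are called \emph{clusters}.
\end{definition}

Changing the signs of input columns only changes the signs of output columns, so we choose these signs freely. If $\omega=1$ and $\mat H$ is inverted exactly, the directions of the output columns do not depend on the lengths of the input columns either.

For later use, suppose that $R=2$ and that the columns of $\mat A_m$ are proportional to $(1,u_m)$ and $(1,v_m)$. With products over $m\ne n$, put
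\begin{equation}\label{abg}
\alpha=\prod(1+u_m^2),\quad \beta=\prod(1+u_mv_m),\quad \gamma=\prod(1+v_m^2),\quad
\bar u=\prod u_m,\quad \bar v=\prod v_m .
\end{equation}
Inverting the $2\times2$ matrix $\mat H$ gives
\begin{equation}\label{two}
\hat{\mat A}=\frac{\mat\Lambda}{\alpha\gamma-\beta^2}
\begin{bmatrix}\gamma-\beta&\alpha-\beta\\ \bar u\gamma-\bar v\beta&\bar v\alpha-\bar u\beta\end{bmatrix}
\begin{bmatrix}\sqrt\alpha&0\\0&\sqrt\gamma\end{bmatrix}.
\end{equation}
The first bracketed matrix has determinant $(\bar v-\bar u)(\alpha\gamma-\beta^2)$.

\section{Global behaviour of CP-AltLS}\label{S:main}

In the \emph{high-order setting}, we fix $I\ge R\ge2$ and the weights, take $I_1=\dots=I_N=I$, and let $N\to\infty$. All initial columns are independent and uniform on the unit sphere. Define
\begin{equation}\label{choice}
f(r)=\argmax_{i\in[R]}\ \prod_{n=1}^N\abs{\langle\mat a_r^{(n,0)},\mat a_i^{(n)}\rangle}.
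\end{equation}
By symmetry, $f(1),\dots,f(R)$ are independent and uniform on $[R]$. Our first main result is that CP-AltLS keeps these choices, including the repeated ones.

\begin{theorem}[Coupon-collector law]\label{T:coupon}
In the high-order setting with $\omega=1$, each of the following holds with probability tending to one.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Consider the parallel variant with the exact pseudoinverse. For any fixed $k\ge1$, the matrix $\mat A^{(n,k)}$ is $\exp(-N^{k-2/3})$-close to $f$ for all but at most $R\cdot R!$ modes $n$. If $f$ is a permutation, the errors $\epsilon_1,\epsilon_2,\dots$ are less than $\frac12$ and tend to zero.
\item Consider the serial or the parallel algorithm with the pseudoinverse truncated at a fixed $\theta\in(0,1)$. Then $\sin\angle(\mat a_r^{(n,k)},\mat a^{(n)}_{f(r)})\to0$ as $k\to\infty$ for all $n$ and $r$.
\end{enumerate}
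\end{theorem}

\begin{corollary}[Probability of success]
In case \textup{(a)}, $\Pr(\epsilon_k<\frac12)\to R!/R^R$ for every fixed $k\ge1$. In case \textup{(b)}, $\Pr(\epsilon_k\to0)\to R!/R^R$, and the expected fraction of components that are lost tends to $(1-1/R)^R$.
\end{corollary}

The corollary is immediate from the distribution of $f$. In case (b), the expected number of independent starts needed for one success therefore tends to $R^R/R!$, which grows like $e^R/\sqrt{2\pi R}$. Our second result is that one start suffices if the first iteration uses coherence reduction.

\begin{theorem}[Global convergence with coherence reduction]\label{T:global}
In the high-order setting, for every $\delta>0$ there are $\omega_0>0$ and $N_0$ with the following property. Let $N\ge N_0$, and run the parallel variant with an exponent in $[0,\omega_0]$ in the first iteration and arbitrary exponents in $[0,1]$ afterwards. Then $\epsilon_k\to0$, with order at least $N-1$, with probability at least $1-\delta$.
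\end{theorem}

The third result shows that collisions require neither a large order nor a truncation.

\begin{theorem}[Collisions at fixed order]\label{T:trap}
Let $\omega=1$ and use the exact pseudoinverse.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $N\ge4$, $R\ge2$, and $\abs{\lambda_2}\le\abs{\lambda_1}$. For both the serial and the parallel algorithm, there is a nonempty open set of initializations from which, in every mode $n$, columns $1$ and $2$ converge in direction to $\mat a_1^{(n)}$, and each column $r\ge3$ converges in direction to $\mat a_r^{(n)}$.
\item Let $N\ge4$ and $R=2$, fix the true factors, and let $\kappa=\abs{\lambda_1/\lambda_2}$. For almost every initialization and all sufficiently large $\kappa$, both columns produced by the serial algorithm converge in direction to $\mat a_1^{(n)}$ in every mode.
\item Let $N=3$ and otherwise assume the setting of \textup{(b)}. For almost every initialization there are $c,C>0$ such that, for all sufficiently large $\kappa$, both columns stay within angle $C/\kappa$ of $\pm\mat a_1^{(n)}$ for $1\le k\le c\kappa^2$.
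\end{enumerate}
\end{theorem}

In (b) and (c), and in the next theorem, how large $\kappa$ must be depends on the initialization. Thus for any fixed absolutely continuous distribution of initializations, the failure probability in (b) tends to one as $\kappa\to\infty$.

Our last result determines how much coherence reduction is needed to undo such a collision. We work with symmetric tensors, for which the parallel variant keeps the matrices of all modes equal if they start equal. Define
\[
\omega_c(3)=\omega_c(4)=1,\qquad \omega_c(5)=\sqrt2-\tfrac12,\qquad
\omega_c(N)=\frac{2}{N-3}\quad(N\ge6).
\]

\begin{theorem}[Sharp threshold for coherence reduction]\label{T:threshold}
Let $\ten X=\lambda_1\mat a_1^{\circ N}+\lambda_2\mat a_2^{\circ N}$ with fixed orthonormal $\mat a_1,\mat a_2$, and let $\kappa=\abs{\lambda_1/\lambda_2}$. Run the parallel variant with a fixed $\omega\in(0,1)$ and the same initial matrix in every mode. For almost every initial matrix and all sufficiently large $\kappa$, the following hold.
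\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\omega<\omega_c(N)$, there is $k_*=\bigO(\log\log\kappa)$ such that $\epsilon_{k_*+k}\le2^{-(N-1)^k}$ for all $k\ge0$.
\item If $\omega>\omega_c(N)$, both columns converge in direction to $\mat a_1$.
\end{enumerate}
\end{theorem}

\begin{remark}\hfill
\begin{enumerate}[label=(\roman*)]
\item For $\omega=1$, the symmetric iteration behaves as in Theorem~\ref{T:trap}(b),(c). Indeed, in the notation of Section~\ref{SS:trap}, the first iteration gives $\abs d\asymp1/\kappa$, and Lemma~\ref{L:pair} then gives $\tau'=\tau+\bigO(d^2)$ and $\abs{d'}\asymp\abs d^{N-3}/\kappa$. For symmetric third-order tensors, any fixed $\omega\in(0,1)$ therefore replaces at least $c\kappa^2$ iterations by $\bigO(\log\log\kappa)$.
\item The exponent $\omega_0$ in Theorem~\ref{T:global} eventually exceeds $\omega_c(N)$. This is consistent with Theorem~\ref{T:threshold}, because the weights are fixed in the first theorem and the order is fixed in the second.
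\end{enumerate}
\end{remark}

\subsection{The coupon-collector law}\label{SS:coupon}

We first outline the argument. In the first iteration, $\mat H$ is exponentially close to the identity, so the columns move independently and column $r$ lands near $\mat e_{f(r)}$. Afterwards, the entries of $\mat P$ that point towards a missing component are products of about $N$ small numbers. They could be amplified in two ways: by $\mat H^{-1}$, or by the normalization of a column whose fitted weight is nearly zero.

Lemma~\ref{L:small} shows that a polynomial in the matrices of \emph{boundedly many} modes is never small enough to cause such an amplification. This controls $\mat H^{-1}$, but not the fitted weights, which involve all modes. Here we use the structure of the parallel variant. The update of mode $n$ depends on the other modes only through two Hadamard products over all $N$ modes, and these are the same for every $n$. If many modes had a tiny weight, we could eliminate the shared products and obtain a tiny polynomial in boundedly many modes. Lemma~\ref{L:interp} carries out this elimination.

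\begin{proof}[Proof of Theorem~\ref{T:coupon}\textup{(a)}]
Put $\delta_k=\exp(-4^{1-k}N^{k-3/5})$ and $D=R\cdot R!$. By Lemma~\ref{L:first}, with probability tending to one, every $\mat A^{(n,1)}$ is $\delta_1$-close to $f$. If $f$ is a permutation, Lemma~\ref{L:close} then gives the last assertion. We prove by induction that, with probability tending to one, all but $D$ of the matrices $\mat A^{(n,k)}$ are $\delta_k$-close to $f$. This suffices, since $\delta_k\le\exp(-N^{k-2/3})$ for large $N$.

Assume the claim for $k$. Write $\mat A_m=\mat A^{(m,k)}$ and $\Xi=N^k\log N$, and let $C$ denote constants independent of $N$. By Lemma~\ref{L:small}, we may assume that the following all have absolute value at least $e^{-C\Xi}$: the entries of every $\mat A_m$ and $\mat A_m^\top\mat A_m$, every $\det\mat A_m$, and the finitely many polynomials $F$ of Lemma~\ref{L:interp} evaluated at any distinct modes.

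Let $\mat P_n,\mat H_n$ be the matrices in the next update of mode $n$. A Hadamard product with a positive semidefinite matrix of unit diagonal does not decrease the least eigenvalue, by the Schur product theorem. Hence $\mat H_n\succeq e^{-C\Xi}\mat I$, and the same holds for its principal submatrices. The entries $(\mat P_n)_{ir}$ with $i\ne f(r)$, and $(\mat H_n)_{rs}$ with $f(r)\ne f(s)$, are bounded by
\[
\zeta=(2\delta_k)^{M-D}\le\exp\bigl(-\tfrac13 4^{1-k}N^{k+2/5}\bigr).
\]
Deleting these entries changes $\mat P_n\mat H_n^{-1}$ by at most $\zeta e^{C\Xi}$. Consequently, for $i=f(r)$ and $J=f^{-1}(i)$,
\begin{equation}\label{column}
\mat P_n\mat H_n^{-1}\mat e_r=w_{n,r}\,\mat e_i+\bigO(\zeta e^{C\Xi}),\qquad
w_{n,r}=\bigl[(\mat P_n)_{i,J}\,((\mat H_n)_{J,J})^{-1}\bigr]_r .
\end{equation}

For $s,s'\in J$, define the products over all modes
\[
p_s=\prod_{m=1}^N(\mat A_m)_{is},\qquad h_{ss'}=\prod_{m=1}^N(\mat A_m^\top\mat A_m)_{ss'}.
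\]
Then $h_{ss}=1$ and $\abs{p_r}\ge(1-\delta_k^2)^{N/2}e^{-CD\Xi}$. By Cramer's rule, $w_{n,r}\det(\mat H_n)_{J,J}=W(\mat A_n)$, where $W$ is the function in Lemma~\ref{L:interp}. The determinant lies in $(0,1]$, so $\abs{w_{n,r}}\ge\abs{W(\mat A_n)}$. That lemma now shows that among any $R!$ distinct modes there is one with $\abs{w_{n,r}}\ge e^{-C\Xi}$, after enlarging $C$.

Thus all but $D$ modes satisfy this bound for every $r$. By \eqref{column}, their updated matrices are $\zeta e^{C\Xi}$-close to $f$. Since $\Xi=o(N^{k+2/5})$, this quantity is at most $\delta_{k+1}$ for large $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:coupon}\textup{(b)}]
Let $\delta=\exp(-N^{2/5})$. By Lemma~\ref{L:close}, it suffices to show that the first iteration makes modes $1,\dots,N-1$ (in the serial case) or all modes (in the parallel case) $\delta$-close to $f$. In the parallel case this follows from Lemma~\ref{L:first}.

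For the serial algorithm, let $\mat\Pi_t$ be the Hadamard product of the first $R$ rows of $\mat A^{(m,0)}$ over $m>t$, and let $\mat\Gamma_t$ be the Hadamard product of the corresponding Gram matrices. We work on the event of Lemma~\ref{L:first} and on two further events. Each of the three has probability as close to one as we wish.

First, with $\mu$ as in that lemma, the strong law of large numbers gives a constant $\ell$ such that, for all $t\le N-\ell$, the entries of $\mat\Pi_t$ and the off-diagonal entries of $\mat\Gamma_t$ have absolute values between $e^{-5\mu(N-t)/4}$ and $e^{-3\mu(N-t)/4}$. We take $\ell$ so large that $2Re^{-\mu\ell/4}\le(1-\theta)/4$.

Second, let $N-\ell<t<N$, $i\in[R]$, and $\emptyset\ne J\subseteq[R]$. Almost surely, $\theta$ is not an eigenvalue of $\mat\Gamma=(\mat\Gamma_t)_{J,J}$, because $\det(\mat\Gamma-\theta\mat I)$ is a nonzero analytic function of the initial columns. Also, $(\mat\Pi_t)_{i,J}\mat\Gamma_\theta^+$ almost surely has no zero entry. To see this, note that $\mat\Gamma_\theta^+\mat e_r\ne\mat 0$ since $\Gamma_{rr}=1>\theta$. Multiplying $\mat A^{(N,0)}$ on the left by a uniformly random orthogonal matrix preserves its distribution and preserves $\mat\Gamma$, and puts its $i$th row in any given hyperplane with probability zero. These distributions depend only on $N-t$. We may therefore assume that the entries just considered, and the distances from $\theta$ to the spectra, are bounded below independently of $N$.

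Now let $t<N$, and suppose that modes $1,\dots,t-1$ are $\delta$-close to $f$, with positive $(f(r),r)$ entries. In the update of mode $t$, put $\Delta_r=P_{f(r),r}=(1+o(1))(\mat\Pi_t)_{f(r),r}$. For $i\ne f(r)$, Lemma~\ref{L:first} gives
\[
\abs{P_{ir}/\Delta_r}\le2\delta^{t-1}N^{2t}e^{-\eta\sqrt N}\le\delta^2 .
\]
Thus $\mat P=(\mat E+\bigO(\delta^2))\mat\Delta$, where $\mat E$ has columns $\mat e_{f(r)}$ and $\mat\Delta=\diag(\Delta_r)$.

If $t\le N-\ell$, no eigenvalue is truncated. The off-diagonal entries of $\mat H'=\mat\Delta\mat H\mat\Delta^{-1}$ are at most $2e^{-\mu(N-t)/4}$. Those between different clusters carry an extra factor $(2\delta)^{t-1}$, and so are at most $\delta^2$. Hence $(\mat H')^{-1}$ is within $\bigO(\delta^2)$ of a matrix that is block diagonal over the clusters and has column sums at least $\frac23$. The identity $\mat P\mat H^{-1}=(\mat E+\bigO(\delta^2))(\mat H')^{-1}\mat\Delta$ shows that the new matrix is $\bigO(\delta^2)$-close to $f$.

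If $N-\ell<t<N$, then $\mat H$ is within $\bigO(\delta^2)$ of a block diagonal matrix with blocks $(\mat\Gamma_t)_{J,J}+o(1)$. The map $\mat H\mapsto\mat H^+_\theta$ is Lipschitz there and preserves block diagonality. By the second event, the new matrix is again $\bigO(\delta^2)$-close to $f$. This completes the induction on $t$.
\end{proof}

\subsection{Global convergence with coherence reduction}

The first least squares solution has entries of widely different sizes. Its columns may collide, but its singular vectors are orthogonal and therefore lie near distinct coordinate axes. A small exponent makes the singular values comparable enough for this to survive normalization.

\begin{proof}[Proof of Theorem~\ref{T:global}]
Choose $\eta$ so that the event of Lemma~\ref{L:first} has probability at least $1-\delta$ for large $N$, and put $\zeta=e^{-\eta\sqrt N/2}$. Let $\hat{\mat A}=\mat U\mat\Sigma\mat V^\top$ be the first least squares solution in any mode.

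Fix $j\in[R]$. A term in the expansion of a $j\times j$ minor corresponds to a set of $j$ positions in distinct rows and columns. By \eqref{first}, the term for which the sum of the $Z_{ir}$ is largest exceeds every other such term by a factor of at least $1/\zeta$. Its positions depend only on $Z$, and not on the mode. The matrix of $j\times j$ minors is therefore, after scaling, within $\bigO(\zeta)$ of a matrix with a single nonzero entry.

The leading singular vectors of the matrix of minors are $\mat u_1\wedge\dots\wedge\mat u_j$ and $\mat v_1\wedge\dots\wedge\mat v_j$. It follows that the orthogonal projections onto the spans of $\mat u_1,\dots,\mat u_j$ and of $\mat v_1,\dots,\mat v_j$ are within $\bigO(\zeta)$ of coordinate projections. Taking differences in $j$, we find that $\mat U$ and $\mat V$ are within $\bigO(\zeta)$ of signed permutation matrices, whose underlying permutations are the same in all modes.

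By \eqref{first} and the case $j=R$, the singular values satisfy
\[
\sigma_1/\sigma_R\le\sigma_1^R/\abs{\det\hat{\mat A}}\le e^{3R\sqrt N/\eta}.
\]
Take $\omega_0=\eta^2/(12R)$, so that $(\sigma_1/\sigma_R)^\omega\le\zeta^{-1/2}$ for $\omega\le\omega_0$. After normalization, $\mat U\mat\Sigma^\omega\mat V^\top$ is then $\bigO(\zeta^{1/2})$-close to a permutation that is common to all modes. Lemma~\ref{L:close} completes the proof.
\end{proof}

\subsection{Collisions at fixed order}\label{SS:trap}

We say that a matrix has \emph{parameters} $(\tau,d)$ if, after rescaling its columns, the first two columns begin with
\[
(1,u)=(1,\tau d)\qquad\text{and}\qquad(1,v)=(1,(\tau-1)d),
\]
and each column $r\ge3$ has $r$th entry $1$. All its other entries are called \emph{stray}. Thus $d=u-v$ is the separation of the colliding columns, and $\tau$ records the position of $\mat e_1$ relative to them.

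Given the parameters $(\tau_m,d_m)$ of the $M$ matrices entering an update, put
\begin{equation}\label{params}
S=\sum d_m^2,\qquad \bar\tau=\frac1S\sum d_m^2\tau_m,\qquad \chi=\prod\tau_m-\prod(\tau_m-1),\qquad \lambda=\frac{\lambda_2}{\lambda_1}.
\end{equation}
Lemma~\ref{L:pair} states that, as long as $\bar\tau$, $1-\bar\tau$, and $\chi$ stay away from zero, the new parameters are
\begin{equation}\label{pair}
\tau'=\bar\tau+\bigO(S),\qquad d'=\frac{\lambda\chi}{\bar\tau(1-\bar\tau)}\cdot\frac{\prod d_m}{S}\,(1+\bigO(S)).
\end{equation}
So $\tau$ is merely averaged, while $d'$ is homogeneous of degree $N-3$ in the separations. This is why the orders three and four behave differently.

\begin{proof}[Proof of Theorem~\ref{T:trap}]
(a) Start from the open set on which every mode has $\tau\in(0.42,0.43)$, $0<\abs d<d_0$, and stray entries smaller than $\abs d^3$. While all $\tau_m$ lie in $[0.4,0.45]$, we have $\abs\chi\ge0.55^M-0.45^M$ and
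\[
\frac{\abs{\lambda\chi}}{\bar\tau(1-\bar\tau)}\le\frac{0.45^3+0.6^3}{0.24}<1.3 .
\]
Since $M\ge3$, the AM--GM inequality gives $\prod\abs{d_m}\le\frac13S\max\abs{d_m}$. For small $d_0$, Lemma~\ref{L:pair} therefore yields $0<\abs{d'}\le\frac12\max\abs{d_m}$ and preserves the bound on the stray entries. Each iteration of either algorithm at least halves the largest separation. The interval containing the $\tau_m$ grows by a total of $\bigO(\sum_k4^{-k}d_0^2)$, so it stays inside $[0.4,0.45]$ if $d_0$ is small. This proves (a).

(b) Number the successive updates $t=1,2,\dots$, and let $u_t,v_t,\tau_t,d_t$ describe the output of update $t$. Fix the initialization and let $\lambda\to0$. For $t\le M$, the update uses at least one initial matrix, so $\mat H$ tends to a matrix that is almost surely nonsingular. The second row of $\mat P$ carries the factors $\prod_{s<t}u_s$ and $\prod_{s<t}v_s$. By induction,
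\[
u_t=\lambda^{2^{t-1}}(\tilde u_t+o(1)),\qquad v_t=\lambda^{2^{t-1}}(\tilde v_t+o(1))\qquad(1\le t\le M),
\]
where $\tilde u_t,\tilde v_t$ are rational functions of the unnormalized initial entries.

Consider the test point at which every initial matrix has the orthogonal columns $\mat e_1+2\mat e_2$ and $\mat e_1-\frac12\mat e_2$. There all denominators are nonzero, and
\[
\tilde u_t=2^{N-t}\prod_{s<t}\tilde u_s,\qquad \tilde v_t=(-\tfrac12)^{N-t}\prod_{s<t}\tilde v_s ,
\]
so $\abs{\tilde u_t}>1>\abs{\tilde v_t}>0$. Hence, for almost every initialization, $\tilde d_t=\tilde u_t-\tilde v_t$ is nonzero, $\tilde\tau_t=\tilde u_t/\tilde d_t\notin\{0,1\}$, and the value of $\chi$ at $(\tilde\tau_1,\dots,\tilde\tau_M)$ is nonzero.

Extend $\tilde\tau_t$ with period $M$, and put $\rho_t=\abs{d_t/d_{t-1}}$. Then $\rho_t=\bigO(\lambda)$ for $2\le t\le M$. Let $t>M$, and suppose that all earlier $\tau_s$ lie in small fixed neighbourhoods of the $\tilde\tau_s$ and that all earlier $\rho_s$ are at most $1$. The oldest separation $d_{t-M}$ is then the largest one entering update $t$. Since $M\ge3$, \eqref{pair} gives
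\[
\tau_t=\tau_{t-M}+\bigO(\rho_{t-M+1}^2+d_{t-M}^2),\qquad
0<\abs{d_t}\le C\abs\lambda\frac{\abs{d_{t-1}d_{t-2}}}{\abs{d_{t-3}}}.
\]
The second estimate says that $\rho_t\le C\abs\lambda\rho_{t-2}$. Hence $\sum\rho_t$ and $\sum\abs{d_t}$ are $\bigO(\lambda)$, and the accumulated error in the $\tau_t$ is $\bigO(\lambda^2)$. For small $\lambda$, the induction continues forever and $d_t\to0$.

(c) Now $M=2$, and $\chi$ is the sum of the two latest values of $\tau$, minus $1$. The first two updates are as above. By \eqref{pair}, $\tau_3\to\tilde\tau_1$ and $d_3=\lambda^2(\tilde d_3+o(1))$, and the value of $\bar\tau$ in update $4$ tends to $\tau_*$, where
\[
\tilde d_3=\frac{(\tilde\tau_1+\tilde\tau_2-1)\tilde d_2}{\tilde\tau_1(1-\tilde\tau_1)\tilde d_1},\qquad
\tau_*=\frac{\tilde d_2^2\tilde\tau_2+\tilde d_3^2\tilde\tau_1}{\tilde d_2^2+\tilde d_3^2}.
\]
At the test point, $\tilde\tau_1=\frac{16}{15}$, $\tilde\tau_2=\frac{64}{65}$, and $\tilde d_1=\frac{15}4$, so $\abs{\tilde d_3}>\abs{\tilde d_2}$ and $\tau_*>1$. Hence almost every initialization has $\tau_*\notin\{0,\frac12,1,1-\tilde\tau_1\}$. It follows that $\abs{d_4}\asymp\abs\lambda$, and that both $\tau_4$ and $\tau_5$ tend to $\tau_*$.

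While the two latest values of $\tau$ lie in a small fixed interval around $\tau_*$, \eqref{pair} gives $0<\abs{d_t}\le C\abs\lambda$ and places $\tau_t$ within $\bigO(\lambda^2)$ of the interval between them. At least $c\lambda^{-2}$ updates are therefore needed to leave the fixed interval.
\end{proof}

\subsection{The threshold for coherence reduction}

Ordinary CP-AltLS almost conserves the ratio $t=\abs{u/v}$ of the slopes of two colliding columns. We will see that every $\omega\in(0,1)$ initially \emph{squares} this ratio instead. One column thus takes over the heavy component, and normalization pushes the other one outwards. Meanwhile, the collision raises the overall scale of the slopes to the power $\omega(N-3)$. The threshold comes from the competition between these two effects.

\begin{proof}[Proof of Theorem~\ref{T:threshold}]
Put $\lambda=\lambda_2/\lambda_1$, $L=\log\kappa$, and $j=N-3$. For $j\ge1$, note that $\omega_c(N)=\min\{2,2\sqrt j-1\}/j$. If $\hat{\mat A}$ is a multiple of $\left[\begin{smallmatrix}p&q\\r&s\end{smallmatrix}\right]$, Lemma~\ref{L:power} shows that the new columns have slopes
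\begin{equation}\label{slopes}
u'=\frac{r-gq}{p+gs},\qquad v'=\frac{s+gp}{q-gr}.
\end{equation}
Here $g$ has the sign of $ps-qr$, and $\abs g\asymp(\sigma_2/\sigma_1)^\omega$ when $\sigma_2/\sigma_1$ is small.

\emph{Step 1: the first iterations.}
For almost every initial matrix, $\mat P\mat H^{-1}$ is nonsingular and the entries $p,q$ of its first row are nonzero with $p^2\ne q^2$. Indeed, these are analytic conditions, and they hold for orthogonal columns with slopes $\frac12$ and $-2$. Label the columns so that $\abs q<\abs p$. As $\lambda\to0$, we have $r,s=\bigO(\lambda)$ and $\abs g\asymp\abs\lambda^\omega$. By \eqref{slopes}, the new slopes tend to zero, have opposite signs, and their ratio tends to $-q^2/p^2$.

Reflecting $\mat e_2$ changes at most the sign of $\lambda$, so we may write the slopes as $u=-tb$ and $v=b$ with $t,b>0$. Put $z=\abs\lambda b^j$. If $b\to0$ and $t$ stays in a compact subset of $(0,1)$, then \eqref{two}, scaled so that $p=1$, gives $q=t+o(1)$, $r,s=\bigO(z)$, and $\abs{ps-qr}\asymp z$. Thus $u'\sim-gt$ and $v'\sim g/t$, so $t'\sim t^2$ and $b'\to0$. Given any constant $y_0$, a number of iterations independent of $\kappa$ therefore leads to a state with $b\le1$ and $y_0\le\log(1/t)=\bigO(1)$.

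\emph{Step 2: a recursion for the exponents.}
Let $b\le1$, and let $t$ be smaller than a constant depending on $N$. In \eqref{two} we have
\[
\alpha,\gamma\asymp1,\qquad\gamma-\beta\asymp b^2,\qquad\alpha-\beta\asymp tb^2,\qquad
\bar v\alpha-\bar u\beta\asymp\bar v\beta-\bar u\gamma\asymp b^M .
\]
After scaling to $p=1$, we get $q\asymp t$, $\abs r\asymp\abs s\asymp z$, and $rs<0$. Hence $g$ has the sign of $s$ and $\abs g\asymp z^\omega$, and there is no cancellation in \eqref{slopes}. The new slopes have opposite signs, and
\begin{equation}\label{sizes}
\abs{u'}\asymp z+z^\omega t,\qquad b'=\abs{v'}\asymp\frac{z^\omega}{t+z^{1+\omega}}.
\end{equation}
Put $x=\log(1/b)$, $y=\log(1/t)$, $\xi=\log(1/z)=L+jx$, and $\varrho=y/\xi$. If $\varrho\le1$, then \eqref{sizes} becomes
\begin{equation}\label{rec}
x'=(\omega-\varrho)\xi+\bigO(1),\qquad y'=\phi(\varrho)y+\bigO(1),\qquad \xi'=\psi(\varrho)\xi+L+\bigO(1),
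\end{equation}
with constants depending only on $N$ and $\omega$, where
\[
\phi(\varrho)=1+\min\Bigl\{1,\frac{1-\omega}{\varrho}\Bigr\},\quad\phi(0)=2,\qquad\psi(\varrho)=j(\omega-\varrho).
\]
Since $\phi\ge2-\omega>1$ on $[0,1]$, the variable $y$ increases if $y_0$ is large, so $t$ remains small. If instead $\varrho>1$, then \eqref{sizes} gives $b'>1$ for large $L$.

For $j\ge1$, the minimum of $j\varrho+(1-\omega)/\varrho$ over $\varrho>0$ is $2\sqrt{j(1-\omega)}$. Moreover, $j\omega-1-2\sqrt{j(1-\omega)}$ is increasing in $\omega$ and vanishes when $j\omega=2\sqrt j-1$. Consequently, $\psi<\phi$ on $[0,1]$ if $\omega<\omega_c(N)$, whereas $\psi(\varrho_*)>\phi(\varrho_*)$ for some $\varrho_*\in(0,\omega)$ if $\omega>\omega_c(N)$. For $j=0$, the inequality $\psi<\phi$ is trivial.

\emph{Step 3: above the threshold.}
For large $L$, the state reached in Step 1 has $\varrho\le\varrho_*$. The function $\varrho\phi(\varrho)$ is increasing and $\psi$ is decreasing. Whenever $\varrho\le\varrho_*$, \eqref{rec} therefore gives
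\[
\xi'\ge\psi(\varrho_*)\xi,\qquad
y'\le\varrho_*\phi(\varrho_*)\xi+\bigO(1)\le\varrho_*\xi',\qquad
x'\ge(\omega-\varrho_*)\xi-\bigO(1)>0 .
\]
The conditions $b\le1$ and $\varrho\le\varrho_*$ thus persist. As $\psi(\varrho_*)>1$, both $\xi$ and $x$ tend to infinity. This proves (b).

\emph{Step 4: below the threshold.}
By compactness, there is $\eta\in(0,1)$ with $\phi\ge(1+3\eta)\max\{\psi,1\}$ on $[0,1]$. We claim that $b$ exceeds $1$ within $\bigO(\log L)$ iterations. As long as $b,b'\le1$, we have $\varrho\le1$, and for large $y_0$,
\[
y'\ge(1+2\eta)\max\{\psi(\varrho),1\}\,y,\qquad \xi'\le(j+2)\xi .
\]
After $\bigO(\log L)$ iterations we thus have $\xi\ge y\ge L^2$, while $\varrho\ge L^{-C}$ for a constant $C$. From then on $\xi'\le(\psi(\varrho)+2/L)\xi$, so $\varrho'\ge(1+\eta)\varrho$. This is compatible with $\varrho\le1$ for only $\bigO(\log L)$ further iterations, which proves the claim.

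At the first iteration with $b'>1$, \eqref{sizes} forces $t=\bigO(z^\omega)$. Since $z\le\abs\lambda$, it follows that
\begin{equation}\label{exit}
\abs{u'}=\bigO(z+z^{2\omega})=o(\abs\lambda^\omega).
\end{equation}

\emph{Step 5: convergence.}
Write the columns as $(1,u)$ and $(w,1)$, and suppose that $E=\max\{\abs u\abs\lambda^{-\omega},\abs w\}$ is at most $1$. Put $\alpha=(1+u^2)^M$, $\beta=(u+w)^M$, and $\gamma=(1+w^2)^M$. The computation behind \eqref{two} shows that $\hat{\mat A}$ is a multiple of
\[
\begin{bmatrix}\gamma-\beta w^M&\alpha w^M-\beta\\ \lambda(\gamma u^M-\beta)&\lambda(\alpha-\beta u^M)\end{bmatrix}
\begin{bmatrix}\sqrt\alpha&0\\0&\sqrt\gamma\end{bmatrix}.
\]
Thus $p\asymp1$, $q=\bigO(\abs uE^{M-1})$, $r=\bigO(\abs\lambda E^M)$, $\abs s\asymp\abs\lambda$, and $\abs g\asymp\abs\lambda^\omega$. Applying \eqref{slopes} with $w'=1/v'$, we obtain
\[
E'\le C\bigl(\abs u\abs\lambda^{-\omega}+\abs\lambda^{1-\omega}E\bigr)E^{M-1}\le2CE^M,
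\]
with $C$ independent of $\kappa$. By \eqref{exit}, the first such iteration gives $E'=o(1)$ as $\kappa\to\infty$. The error $\epsilon_k$ is at most $E$, so iterating the inequality proves (a).
\end{proof}

\section{Conclusion}\label{S:conclusion}

The fast local convergence of CP-AltLS on orthogonally decomposable tensors has a counterpart at collisions, which also attract the iterates once the order is at least four. At high order this produces a coupon-collector law, even for equal weights. Coherence reduction counteracts it, and in the symmetric rank-two model the amount required is given by an exact threshold.

Several questions remain open. For the exact pseudoinverse, we have not shown that the collisions in Theorem~\ref{T:coupon}(a) last forever; Theorem~\ref{T:trap} establishes permanence only for a single colliding pair, under other hypotheses. Our results are asymptotic and do not determine the success probability at fixed order and large rank. We also do not know the critical exponent for the serial algorithm, for nonsymmetric initializations, or for $R\ge3$. Finally, we have not modelled rounding errors beyond the truncation of the pseudoinverse.

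\appendix
\section{Technical lemmas}\label{appendix}

\begin{lemma}\label{L:first}
In the high-order setting, put $\mu=-\mathbb E\log\abs{a_{11}^{(1,0)}}>0$ and
\[
Z_{ir}=N^{-1/2}\sum_{m=1}^N\bigl(\log\abs{a_{ir}^{(m,0)}}+\mu\bigr)\qquad(i,r\in[R]).
\]
For every $\delta>0$ there is $\eta\in(0,1)$ such that, for large $N$, the following hold with probability at least $1-\delta$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item All $\abs{Z_{ir}}$ are at most $1/\eta$, and the sums of the $Z_{ir}$ over any two distinct subsets of $[R]^2$ differ by at least $\eta$.
\item All entries of the initial matrices and of their Gram matrices have absolute value at least $N^{-2}$.
\item In every update of the first parallel iteration, $\mat H=\mat I+\bigO(e^{-\mu N/2})$ and
\begin{equation}\label{first}
\log\abs{\hat a_{ir}}=-\mu N+\sqrt N Z_{ir}+\bigO(\log N).
\end{equation}
\end{enumerate}
\end{lemma}

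\begin{proof}
No nontrivial linear combination of the logarithms of the absolute coordinates is constant on the sphere, as one sees by letting a single coordinate tend to zero. By the central limit theorem, $Z$ converges to a Gaussian vector with a density, which gives (a).

Each initial entry and each off-diagonal Gram entry is distributed as one coordinate of a uniform unit vector. Its density is bounded near zero, so a union bound gives (b). The law of large numbers and (b) give the estimate for $\mat H$. By (b), the entries of $\mat P$ satisfy \eqref{first}. Their ratios are $e^{\bigO(\sqrt N)}$, so multiplication by $\mat H^{-1}$ changes each of them by a factor $1+o(1)$.
\end{proof}

\begin{lemma}\label{L:close}
Suppose that the $M$ matrices entering an update are $\delta$-close to $f$. Assume either that $f$ is a permutation and $\omega\in[0,1]$, or that $\omega=1$ and the pseudoinverse is truncated at $\theta$. There are $c,C>0$, depending only on $R$, the weights, and $\theta$, such that if $N\delta^2\le c$, then the new matrix is $C(2\delta)^M$-close to $f$.
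\end{lemma}

\begin{proof}
Choose signs so that the $(f(r),r)$ entries are positive. Then $P_{f(r),r}=1+\bigO(N\delta^2)$, and $H_{rs}=1+\bigO(N\delta^2)$ within each cluster. All other entries of $\mat P$ and $\mat H$ are at most $(2\delta)^M$ in absolute value.

The all-ones matrix on a cluster $J$ has no eigenvalues other than $\abs J$ and $0$. Near the block diagonal matrix with these blocks, the map $\mat H\mapsto\mat H_\theta^+$ is therefore Lipschitz, and it preserves block diagonality. If $f$ is a permutation, it agrees there with the inverse. Hence column $r$ of $\hat{\mat A}$ is
\[
\lambda_{f(r)}\bigl(\abs{f^{-1}(f(r))}^{-1}+\bigO(N\delta^2)\bigr)\mat e_{f(r)}+\bigO((2\delta)^M).
\]
This proves the claim for $\omega=1$. If $f$ is a permutation, we also apply the map $\hat{\mat A}\mapsto\hat{\mat A}(\hat{\mat A}^\top\hat{\mat A})^{(\omega-1)/2}$. It is Lipschitz on compact sets of nonsingular matrices, uniformly in $\omega\in[0,1]$, and it preserves the pattern of a scaled permutation matrix.
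\end{proof}

The next lemma uses the Carbery--Wright inequality \cite{CW}. If $\Phi$ is a nonzero polynomial of degree at most $q$ in independent standard Gaussian variables, then
\begin{equation}\label{CW}
\Pr\bigl(\abs\Phi\le t\,(\mathbb E\,\Phi^2)^{1/2}\bigr)\le Cq\,t^{1/q}\qquad(t>0),
\end{equation}
where $C$ is an absolute constant.

\begin{lemma}\label{L:small}
Consider the parallel variant in the high-order setting, with $\omega=1$ and the exact pseudoinverse. Fix $k,d\ge1$ and a nonzero polynomial $F$ with integer coefficients in the entries of $d$ matrices of size $R\times R$, homogeneous in each column of each matrix. There is a constant $C$ such that, with probability tending to one,
\[
\abs{F(\mat A^{(n_1,k)},\dots,\mat A^{(n_d,k)})}\ge\exp(-CN^k\log N)
\]
for all distinct $n_1,\dots,n_d\in[N]$.
\end{lemma}

\begin{proof}
Generate the initial matrices by normalizing the columns of standard Gaussian matrices $\mat B^{(n,0)}$. Define
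\[
\mat B^{(n,k+1)}=\mat\Lambda\Bigl(\bighd_{m\ne n}\mat B^{(m,k)}\Bigr)
\operatorname{adj}\Bigl(\bighd_{m\ne n}(\mat B^{(m,k)})^\top\mat B^{(m,k)}\Bigr),
\]
where only the first $R$ rows are used in the first product. The entries of $\mat B^{(n,k)}$ are polynomials of degree $\bigO(N^k)$ in the Gaussian entries and the weights. Each column of $\mat B^{(n,k)}$ is homogeneous in each initial column. If all initial matrices equal the true ones, the $\mat B^{(n,k)}$ are diagonal, with monomials in the weights on the diagonal. Therefore, almost surely, all the Hadamard products of Gram matrices are nonsingular, and $\mat A^{(n,k)}$ is $\mat B^{(n,k)}$ with its columns normalized, up to signs. Let $\Phi=F(\mat B^{(n_1,k)},\dots,\mat B^{(n_d,k)})$.

\emph{We first show that some coefficient of $\Phi$, as a polynomial in the Gaussian entries, has absolute value at least $e^{-CN^k}$.} We find it as an initial form at the true decomposition. Choose numbers $c_{ir}$, for $i\ne r$ in $[R]$, that are linearly independent over $\mathbb Q$ and whose minimum $c_-$ and maximum $c_+$ satisfy $0<c_+<2c_-$. In $\mat B^{(m,0)}$, set the diagonal entries to $1$, the rows below the $R$th to $0$, and the $(i,r)$ entry to $\epsilon^{c_{ir}}x_{m,ir}$. Let $\epsilon\downarrow0$, and let $b_{m,ir}$ denote the off-diagonal entries of an iterate after each column is divided by its diagonal entry.

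We claim that after every iteration
\begin{equation}\label{initial}
b_{m,ir}=\epsilon^{c_{ir}}(\nu_{ir}x_{m,ir}+o(1)),
\end{equation}
with new exponents $c_{ir}$ having the same two properties, Laurent monomials $\nu_{ir}$ in the weights, and new $x_{m,ir}$ that are algebraically independent integer polynomials in the original variables.

Assume \eqref{initial}. The Gram matrices have diagonal entries $1+\bigO(\epsilon^{2c_-})$ and off-diagonal entries $b_{m,ir}+b_{m,ri}+\bigO(\epsilon^{2c_-})$. Expanding $\mat H^{-1}$ about its diagonal gives
\[
b'_{n,ir}=\frac{\lambda_i}{\lambda_r}\Bigl(\prod_{m\ne n}b_{m,ir}-\prod_{m\ne n}(b_{m,ir}+b_{m,ri})\Bigr)
+\bigO\bigl(\epsilon^{(M-1)\min\{c_{ir},c_{ri}\}+2c_-}+\epsilon^{2Mc_-}\bigr).
\]
Order the pair so that $c_{ir}>c_{ri}$. Because $c_+<2c_-$, the error is negligible, and we obtain \eqref{initial} with
\begin{align*}
c'_{ir}&=Mc_{ri}, & x'_{n,ir}&=-\prod_{m\ne n}x_{m,ri},\\
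c'_{ri}&=(M-1)c_{ri}+c_{ir}, & x'_{n,ri}&=x'_{n,ir}\sum_{m\ne n}\frac{x_{m,ir}}{x_{m,ri}},
\end{align*}
and with $\nu'_{ir}=\nu_{ri}^M\lambda_i/\lambda_r$ and $\nu'_{ri}=\nu_{ri}^{M-1}\nu_{ir}\lambda_r/\lambda_i$. The map on exponents is invertible over $\mathbb Q$, and the new exponents lie in $[Mc_-,Mc_+]$. The vectors $(\log\abs{x'_{n,ir}})_n$ and $(x'_{n,ri}/x'_{n,ir})_n$ are the images of $(\log\abs{x_{m,ri}})_m$ and $(x_{m,ir}/x_{m,ri})_m$ under the invertible matrix $\mat 1\mat 1^\top-\mat I$. The image of $x\mapsto x'$ thus contains an open set, so algebraic independence is preserved. This proves the claim.

Set the diagonal entries in $F$ to $1$, and let $F_0\ne0$ be its part of lowest weight for the exponents at time $k$. By their linear independence, $F_0$ is homogeneous in the variables at each position $(i,r)$, so the $\nu_{ir}$ factor out of it. The lowest-order term of $\Phi$ in $\epsilon$ is therefore a monomial in the weights times a nonzero integer polynomial in the original $x_{m,ir}$. Since $\Phi$ is homogeneous in each initial column, the substitution does not merge its coefficients. One of them is thus a nonzero integer times a monomial in the weights. This holds identically in the weights, so the monomial has degree $\bigO(N^k)$, as required.

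\emph{We now deduce the lemma.} Let $q=\bigO(N^k)$ bound the degree of $\Phi$. The $l$th orthonormal Hermite polynomial has squared coefficients
\[
\frac{l!}{4^s\,s!^2\,(l-2s)!^2}\le\binom{l}{s,\,s,\,l-2s}4^{-s}\le2^l .
\]
Expand $\Phi$ in the at most $(NIR+1)^q$ products of these polynomials. By Cauchy--Schwarz, every coefficient of $\Phi$ is at most $(2NIR+2)^{q/2}(\mathbb E\,\Phi^2)^{1/2}$. Hence $\mathbb E\,\Phi^2\ge\exp(-CN^k\log N)$.

Apply \eqref{CW} with $t=N^{-(k+d+1)q}$, and take a union bound over the at most $N^d$ choices of modes. With probability tending to one, $\abs\Phi\ge\exp(-CN^k\log N)$ for all of them. Also with probability tending to one, all Gaussian entries are at most $N$ in absolute value, and then the recursion gives $\norm{\mat B^{(n,k)}}\le\exp(CN^k\log N)$. Normalizing the columns therefore preserves the lower bound, with a larger $C$.
\end{proof}

\begin{lemma}\label{L:interp}
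Let $i\in[R]$ and $r\in J\subseteq[R]$. Given $p\in\R^J$ and $h\in\R^{J\times J}$ with unit diagonal, let $W(\mat A)$ be the determinant of the $J\times J$ matrix whose $(s,s')$ entry is
\[
p_{s'}/a_{is'}\quad\text{if }s=r,\qquad h_{ss'}/\langle\mat a_s,\mat a_{s'}\rangle\quad\text{if }s\ne r .
\]
There are $d\le R!$, $c>0$, and a polynomial $F$ as in Lemma~\ref{L:small}, none depending on $p$ or $h$, such that
\[
\max_{b\in[d]}\abs{W(\mat A_b)}\ge c\,\abs{p_r}\,\abs{F(\mat A_1,\dots,\mat A_d)}
\]
for all $\mat A_1,\dots,\mat A_d\in\R^{R\times R}$ with unit columns, nonzero entries, and nonzero Gram entries.
\end{lemma}

\begin{proof}
The function $W$ is a linear combination of the rational functions
\[
w_\pi(\mat A)=\Bigl(a_{i,\pi(r)}\prod_{s\in J\setminus\{r\}}\langle\mat a_s,\mat a_{\pi(s)}\rangle\Bigr)^{-1},
\]
where $\pi$ ranges over permutations of $J$, and the coefficient of $w_{\mathrm{id}}$ is $p_r$.

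There is a linear functional on their span that equals $1$ at $w_{\mathrm{id}}$ and $0$ at every other $w_\pi$. To define it, extend the inner product bilinearly to complex vectors, multiply by $1/w_{\mathrm{id}}$, and evaluate at
\[
\mat a_r=\mat e_j,\qquad
\mat a_s=\sqrt{-1}\,(1+t_s^2)\mat e_i+(1-t_s^2)\mat e_j+2t_s\mat e_l\quad(s\in J\setminus\{r\}).
\]
Here $i,j,l$ are distinct and the $t_s\in[0,1)$ are distinct. If $R=2$, there is at most one such $s$, and we take $t_s=0$ and omit $\mat e_l$. For $s,s'\ne r$ we have $\langle\mat a_s,\mat a_{s'}\rangle=-2(t_s-t_{s'})^2$. Thus every factor of $1/w_{\mathrm{id}}$ vanishes at this point, while no other denominator does. For $\pi\ne\mathrm{id}$, at least one vanishing factor remains uncancelled, as required.

Let $Q=\prod_{s\in J}a_{is}\prod_{s,s'\in J}\langle\mat a_s,\mat a_{s'}\rangle$. The $Qw_\pi$ are integer polynomials, homogeneous in each column with degrees independent of $\pi$. Choose among them a basis $g_1,\dots,g_d$ of their span, and put $\mat G=[g_a(\mat A_b)]_{b,a}$ and $F=\det\mat G$. By linear independence, $F\ne0$.

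Write $QW=\sum_ax_ag_a$. The functional above shows that $\abs{p_r}\le C\norm{\mat x}$. On matrices with unit columns, $\abs Q\le1$ and the entries of $\mat G$ are bounded. Hence $\max_b\abs{W(\mat A_b)}\ge\norm{\mat G\mat x}_\infty\ge c\abs{\det\mat G}\norm{\mat x}$.
\end{proof}

\begin{lemma}\label{L:pair}
Let $\omega=1$ and $K>1$. Suppose that the matrices entering an update have parameters $(\tau_m,d_m)$ with $d_m\ne0$ and $\abs{\tau_m}\le K$, and stray entries at most $\abs{d_m}^3$. With the notation \eqref{params}, assume that $\abs{\bar\tau}$, $\abs{1-\bar\tau}$, and $\abs\chi$ are at least $1/K$. If $S$ is sufficiently small, then the new matrix satisfies \eqref{pair}, and its stray entries are $\bigO(\kappa^4S\abs{d'}^3)$. The constants and the required smallness depend only on $K$ and the dimensions of the tensor.
\end{lemma}

\begin{proof}
We use the rescaled columns. Put $\Pi=\prod\abs{d_m}$, so that $\Pi\le S$. Up to errors $\bigO(\Pi^3)$, the matrix $\mat P$ is the direct sum of $\left[\begin{smallmatrix}1&1\\\bar u&\bar v\end{smallmatrix}\right]$ and an identity matrix, and $\mat H$ is the direct sum of a matrix $\left[\begin{smallmatrix}\alpha&\beta\\\beta&\gamma\end{smallmatrix}\right]$ and a diagonal matrix close to the identity. Here $\alpha,\beta,\gamma$ agree with \eqref{abg} up to $\bigO(S^3)$. Expanding the products gives
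\[
\gamma-\beta=(1-\bar\tau)S+\bigO(S^2),\qquad\alpha-\beta=\bar\tau S+\bigO(S^2),\qquad\alpha\gamma-\beta^2=S+\bigO(S^2).
\]
Moreover, $\bar v\alpha-\bar u\beta$ and $\bar v\beta-\bar u\gamma$ both equal $-\chi\prod d_m+\bigO(S\Pi)$.

The inverse of the direct sum has norm $\bigO(1/S)$, so the neglected terms change $\mat P\mat H^{-1}$ by $\bigO(\Pi^3/S^2)$, which is also $\bigO(\Pi)$. As in \eqref{two}, the leading $2\times2$ block of $\mat P\mat H^{-1}$ therefore has rows
\[
(1-\bar\tau,\ \bar\tau)+\bigO(S)\qquad\text{and}\qquad\frac{\chi\prod d_m}{S}\bigl((1,-1)+\bigO(S)\bigr).
\]
Multiplying by $\mat\Lambda$ and rescaling the columns gives \eqref{pair}. The new stray entries are $\bigO(\kappa\Pi^3/S^2)$, and $\Pi/S=\bigO(\kappa\abs{d'})$ gives the stated bound.
\end{proof}

\begin{lemma}\label{L:power}
Let $\left[\begin{smallmatrix}p&q\\r&s\end{smallmatrix}\right]=\mat U\mat\Sigma\mat V^\top$ have singular values $\sigma_1>\sigma_2>0$, and put $\rho=\sigma_2/\sigma_1$. For $\omega\in[0,1]$, the matrix $\mat U\mat\Sigma^\omega\mat V^\top$ is a positive multiple of
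\[
\begin{bmatrix}p+gs&q-gr\\r-gq&s+gp\end{bmatrix},\qquad\text{where}\quad
g=\sgn(ps-qr)\,\frac{\rho^\omega-\rho}{1-\rho^{1+\omega}} .
\]
\end{lemma}

\begin{proof}
The cofactor matrix $\left[\begin{smallmatrix}s&-r\\-q&p\end{smallmatrix}\right]$ equals $\sgn(ps-qr)\,\mat U\diag(\sigma_2,\sigma_1)\mat V^\top$. The displayed matrix is therefore $\sigma_1\mat U\diag(1+\abs g\rho,\ \rho+\abs g)\mat V^\top$, and $(\rho+\abs g)/(1+\abs g\rho)=\rho^\omega$.
\end{proof}

\end{document}
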